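# On the efficiency of the contaminated sample mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inflated variance model, each observation has a small probability of being rescaled about its mean. The Lindeberg index is known to bound the distance of the resulting sample mean from normality. We ask how much of the mean squared error of the sample mean can be removed by a better estimator when the shape of the target distribution is unknown. Under mild conditions, the removable fraction is exactly the Lindeberg index, in the local asymptotic minimax sense and at every shape. In particular, under Feller's condition, the contaminated sample mean is efficient if and only if it is asymptotically normal. An explicit robust estimator comes arbitrarily close to the bound. For a constant contamination probability $p$ and scale factor $\sigma$, we show that the sample mean is efficient at every shape if and only if $p\sigma\neq 1-p$.

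## 1. Introduction

Consider independent observations of a distribution with unknown mean, unknown shape, and finite variance. Their average is consistent and asymptotically normal. It is also efficient, in the sense that no estimator has a smaller local asymptotic minimax risk (Koshevnik and Levit 1976).

Now let the $k$-th observation be stretched about the mean by a factor $\sigma_k\geq1$ with probability $p_k$. Berckmoes and Molenberghs (2015) studied the first two properties in this model. They bounded the asymptotic Kolmogorov distance of the sample mean from normality by the Lindeberg index $\mathrm{Lin}\in[0,1]$ of Berckmoes, Lowen, and Van Casteren (2013). The third property is usually taken to be lost. However, the classical comparisons in favor of robust estimators (Tukey 1960; Huber 1964) concern a symmetric target. Without symmetry, an outlier may belong to a tail of the target which contributes to its mean.

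In this paper, we prove that the efficiency of the contaminated sample mean is exactly $1-\mathrm{Lin}$ (Theorem 4.6). Outliers of size comparable to $\sqrt n$ or larger can be neutralized, whatever the skewness of the target (Theorem 4.3). None of the variance due to smaller outliers can be removed (Theorem 4.5). For constant parameters, the formula fails only on the curve $p\sigma=1-p$ (Theorem 5.2).

The closest result known to us is due to Dang, Lee, Song, and Valiant (2023). For i.i.d. data, they describe the best local accuracy through a trimmed mean and variance, up to constant factors. Like them, we tilt a distribution by an essentially linear function. Here the constant must be exact, and the tilted laws must stay in a model in which clean and contaminated observations share one shape. Work on heteroscedastic mean estimation (Devroye et al. 2023; Compton and Valiant 2024; Han, Shetty, and Shkrob 2026) gives rates for symmetric or normal shapes. We also use the principle that unlabeled data hardly reveal which observation was perturbed (Hannan and Robbins 1955; Han and Niles-Weed 2024). The bounds of the latter authors depend on a $\chi^2$-capacity which need not be bounded in our setting, so we prove a version suited to our purpose.

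Section 2 defines the model and the efficiency. Section 3 provides two information inequalities, and section 4 contains the main results. Examples follow in section 5 and open questions in section 6.

## 2. Formal framework

Let $\mathcal F$ be the set of laws on $\mathbb R$ with mean $0$ and variance $1$, and let $W$ be the quadratic Wasserstein distance. Convergence in $W$ means weak convergence together with convergence of second moments, so $W$ metrizes weak convergence on $\mathcal F$. Put $B(F,\eta)=\{G\in\mathcal F:W(F,G)\le\eta\}$.

Fix sequences $p_k\in[0,1]$ and $\sigma_k\in[1,\infty)$. For a mean $\mu\in\mathbb R$ and a shape $G\in\mathcal F$, the observations are
$$X_k=\mu+S_kZ_k,$$
where all $S_k$ and $Z_k$ are independent, $Z_k\sim G$, and $S_k$ equals $\sigma_k$ with probability $p_k$ and $1$ otherwise. The sample mean $\overline X_n$ has mean squared error $s_n^2/n^2$, where
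$$s_n^2=\sum_{k=1}^n(1-p_k+p_k\sigma_k^2)\ge n.$$
The Lindeberg index is
$$\mathrm{Lin}=\sup_{\epsilon>0}\limsup_{n\to\infty}\frac1{s_n^2}\sum_{k=1}^n\mathbb E\big[(X_k-\mu)^2;|X_k-\mu|\ge\epsilon s_n\big].$$

We use the conditions
$$s_n^2\le vn\quad\text{for some constant $v$ and all }n,\tag{A}$$
$$\limsup_{n\to\infty}\frac{\sum_{k=1}^np_k\sigma_k}{\sum_{k=1}^n(1-p_k)}<1.\tag{B}$$
For their approximate normality theorem, Berckmoes and Molenberghs (2015) assume that $\frac1n\sum_{k\le n} p_k\sigma_k^2$ converges and that $\frac1n\sum_{k\le n} p_k\to0$. By the Cauchy–Schwarz inequality, these assumptions imply (A) and (B).

Fix $F\in\mathcal F$. For an estimator $T=T(X_1,\dots,X_n)$, put
$$R_n(T,\eta)=\sup_{\mu\in\mathbb R,\ G\in B(F,\eta)}\frac{n^2}{s_n^2}\,\mathbb E\big[(T-\mu)^2\big],\qquad R_n(\eta)=\inf_TR_n(T,\eta).$$
The infimum runs over all estimators which are symmetric in the observations. They may depend on $F$, $\eta$, $(p_k)$, and $(\sigma_k)$. Since $R_n(\overline X_n,\eta)=1$, the efficiency of the sample mean at $F$, in the local minimax sense going back to Hájek (1972), is
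$$\mathrm{Eff}(F)=\lim_{\eta\downarrow0}\liminf_{n\to\infty}R_n(\eta)\in[0,1].\tag{1}$$

Symmetry expresses that we do not know which observation carries which pair $(p_k,\sigma_k)$. By Jensen's inequality, $R_n(\eta)$ is also the minimax risk of arbitrary estimators when the order of the $n$ pairs is unknown. If the order were known, one could sometimes simply delete all contaminated observations.

## 3. Information inequalities

We write $D_\sigma g(x)=\sigma^{-1}g(x/\sigma)$ and, for $g>0$, $\|y\|_g^2=\int y^2/g$. The Cauchy–Schwarz inequality and a change of variables give
$$\Big\|\sum_iy_i\Big\|_{\sum_ig_i}^2\le\sum_i\|y_i\|_{g_i}^2,\qquad\|D_\sigma y\|_{D_\sigma g}=\|y\|_g.\tag{2}$$

The first lemma is the van Trees inequality (Gill and Levit 1995), in a form in which $\Xi_\theta$ need not be the score.

**Lemma 3.1.** *Let $T$ be bounded and let $\theta\mapsto\mathbb E_\theta[T]$ be continuously differentiable on $[-\delta,\delta]$, with derivative $\mathbb E_\theta[T\Xi_\theta]$. Suppose that $\mathbb E_\theta[\Xi_\theta]=0$ and $\mathbb E_\theta[\Xi_\theta^2]\le I$. Then, for every $\lambda$,*
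$$\sup_{|\theta|\le\delta}\mathbb E_\theta\big[(T-\lambda\theta)^2\big]\ge\frac{\lambda^2}{I+\pi^2/\delta^2}.$$

*Proof.* The density $w(\theta)=\delta^{-1}\cos^2(\pi\theta/2\delta)$ satisfies $\int w'^2/w=\pi^2/\delta^2$. Integration by parts gives
$$\lambda=\int_{-\delta}^{\delta}\mathbb E_\theta\big[(T-\lambda\theta)(\Xi_\theta+w'/w)\big]\,w\,d\theta.$$
Now apply the Cauchy–Schwarz inequality. ∎

The next lemma shows that, for a symmetric statistic, a perturbation $y_j$ spread over all observations may be charged to the $j$-th observation alone, up to a second order term.

**Lemma 3.2.** *Let $X_1,\dots,X_n$ be independent with positive densities $g_k$. Let $\dot g_k=d_k+w_k\sum_jy_j$, where $\int d_k=\int y_j=0$, $w_k\ge0$, and $\sum_kw_k=1$. Then there is a centered statistic $\Xi$ such that*
$$\mathbb E\Big[T\sum_k\frac{\dot g_k}{g_k}(X_k)\Big]=\mathbb E[T\Xi]$$
*for every bounded symmetric $T$, and*
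$$\mathbb E[\Xi^2]^{1/2}\le\Big(\sum_k\|d_k+y_k\|_{g_k}^2\Big)^{1/2}+\Big(2\sum_{j\ne k}w_k^2\|y_j\|_{g_j}^2\|g_j\|_{g_k}^2\Big)^{1/2}.\tag{3}$$

*Proof.* For $j\neq k$, exchanging the integration variables $x_j$ and $x_k$ gives
$$\mathbb E\Big[T\,\frac{y_j}{g_k}(X_k)\Big]=\mathbb E\Big[T\,\frac{y_j}{g_j}(X_j)\,\frac{g_j}{g_k}(X_k)\Big].$$
As $\sum_kw_k=1$, we may therefore take
$$\Xi=\sum_k\frac{d_k+y_k}{g_k}(X_k)+\sum_{j\ne k}w_k\,\frac{y_j}{g_j}(X_j)\Big(\frac{g_j}{g_k}(X_k)-1\Big).$$
The first sum has independent centered terms. Each term of the second sum is a product of two independent centered factors, so terms belonging to different sets $\{j,k\}$ are orthogonal. This gives (3). ∎

## 4. Efficiency and the Lindeberg index

Condition (A) is assumed throughout this section. Let $\alpha_n$ be the average of the laws of $S_1,\dots,S_n$. Its second moment is at most $v$, so $(\alpha_n)$ is tight. Put
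$$\Lambda_n(\epsilon)=\frac1{s_n^2}\sum_{k\le n,\ \sigma_k>\epsilon\sqrt n}p_k\sigma_k^2.$$

**Lemma 4.1.** *For every shape, $\mathrm{Lin}=\sup_{\epsilon>0}\limsup_n\Lambda_n(\epsilon)$.*

*Proof.* Let $e(u)=\mathbb E[Z_1^2;|Z_1|\ge u]$. If $\epsilon\sqrt n\ge1$, splitting according to whether $S_k>\epsilon\sqrt n$ gives
$$e(\epsilon'\sqrt v/\epsilon)\,\Lambda_n(\epsilon)\le\frac1{s_n^2}\sum_{k=1}^n\mathbb E\big[S_k^2Z_k^2;|S_kZ_k|\ge\epsilon's_n\big]\le\Lambda_n(\epsilon)+e(\epsilon'/\epsilon).$$
Take upper limits in $n$. Then let $\epsilon'\downarrow0$ in the first inequality and $\epsilon\downarrow0$ in the second. ∎

We start with the upper bound. Huber's score function is biased at skewed laws. We repair this by letting the negative half of the law set the clipping level for positive values, and conversely. For a nondegenerate centered law $H$ with finite variance, $Y\sim H$, and $t\ge1$, put $m_H=\mathbb E[Y_+]=\mathbb E[Y_-]$ and
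$$\psi_H(x)=\frac1{m_H}\,\mathbb E\big[\min(x_+Y_-,t)-\min(x_-Y_+,t)\big].$$
A similar pairing of opposite signs underlies the decomposition of a centered law into centered two-point laws (see Pinelis 2009).

**Lemma 4.2.** *The following assertions hold.*

1. *$|\psi_H(x)|\le\min(|x|,t/m_H)$.*
2. *If $H$ is the law of $SZ$, with $S>0$ independent of $Z$, then $\mathbb E[\psi_H(\sigma Z)]=0$ for all $\sigma>0$.*
3. *If $W(H,H')\le w\le1$ and $|y|\le w$, then*
$$|y+\psi_{H'}(x-y)-\psi_H(x)|\le C\min\{w(1+x^2)/t,\ t\},$$
*where $C$ depends only on upper bounds for $1/m_H$, $1/m_{H'}$, and the two variances.*

*Proof.* Assertion 1 is immediate. For assertion 2, write $Y=SZ'$ with $Z'$ an independent copy of $Z$. The variables $\min(\sigma SZ_+Z'_-,t)$ and $\min(\sigma SZ_-Z'_+,t)$ have the same law.

In assertion 3, the bound $Ct$ follows from assertion 1. The quantity to be estimated equals $|r_H(x)-r_{H'}(x-y)|$, where
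$$r_H(x)=x-\psi_H(x)=m_H^{-1}\,\mathbb E\big[(x_+Y_--t)_+-(x_-Y_+-t)_+\big].$$
For $u,u'\ge0$ we have $|(u-t)_+-(u'-t)_+|\le|u-u'|(u+u')/t$. Hence
$$|r_{H'}(x)-r_{H'}(x-y)|\le Cw(1+|x|)/t.$$
The same inequality, an optimal coupling of $H$ and $H'$, and $|m_H-m_{H'}|\le w$ give $|r_H(x)-r_{H'}(x)|\le Cwx^2/t$. ∎

The estimator has two tuning constants $\tau,K>0$ and is otherwise computed from the data alone. Let $M$ be the $\lceil n/2\rceil$-th order statistic and clip the observations to $[M-K,M+K]$. Let $\tilde\mu$ be the mean of the clipped values, and $\hat H$ their empirical law after subtraction of $\tilde\mu$. With $t=\tau\sqrt n$, define
$$T_n^{\tau,K}=\tilde\mu+\frac1n\sum_{k=1}^n\psi_{\hat H}(X_k-\tilde\mu),$$
where $\psi_{\hat H}=0$ if $\hat H$ is degenerate. This estimator is symmetric and translation equivariant.

**Theorem 4.3.** *Suppose that (A) holds and that $\alpha_n$ converges weakly along an infinite set $\mathcal N$ of sample sizes. For all $F\in\mathcal F$ and $\epsilon,\beta>0$, there are $\tau,K,\eta>0$ such that, for all large $n\in\mathcal N$,*
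$$R_n(T_n^{\tau,K},\eta)\le1-\Lambda_n(\epsilon)+\beta.$$

*Proof.* Take $\mu=0$. Let $S$ have the limit law of $\alpha_n$, so that $S\ge1$ and $\mathbb E[S^2]\le v$. For $G\in B(F,\eta)$, let $H_G$ be the law of $SZ$, with $Z\sim G$ independent of $S$. Then $W(H_G,H_F)\le\eta\sqrt v$, and $m_{H_G}\ge m_F/2$ for small $\eta$. Below, $C$ depends only on $F$ and $v$.

By Lemma 4.2, $T^0=\frac1n\sum_k\psi_{H_G}(X_k)$ has centered summands, and
$$\frac{n^2}{s_n^2}\,\mathbb E[(T^0)^2]\le1-\Lambda_n(\epsilon)+\frac{Ct^2}{s_n^2}\sum_{k\le n,\ \sigma_k>\epsilon\sqrt n}p_k\le1-\Lambda_n(\epsilon)+\frac{C\tau^2}{\epsilon^2}.\tag{4}$$

Let $\Omega$ be the event that the empirical distribution function is uniformly within $\xi<1/8$ of its expectation. Given a small $w>0$, we claim that $K,\xi,\eta$ can be chosen so that, for large $n\in\mathcal N$ and all $G\in B(F,\eta)$,
$$|\tilde\mu|\le w\quad\text{and}\quad W(\hat H,H_G)\le w\qquad\text{on }\Omega.\tag{5}$$

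Indeed, Chebyshev's inequality gives $|M|\le2\sqrt v$ on $\Omega$. Choose $K$ so that clipping $H_F$ to $[M-K,M+K]$ moves it by at most $w/8$ in $W$, for all such $M$. On $\Omega$, the empirical law lies in any prescribed weak neighborhood of $H_F$ once $\xi,\eta$ are small and $n\in\mathcal N$ is large. Clipping is $1$-Lipschitz with a range of length $2K$, so it turns weak closeness into closeness in $W$, uniformly in $M$. We can thus place the clipped empirical law within $w/2$ of the centered law $H_G$, which implies (5).

By (5) and Lemma 4.2, on $\Omega$ we have
$$|T_n^{\tau,K}-T^0|\le\Delta:=\frac Cn\sum_{k=1}^n\min\{w(1+X_k^2)/t,\ t\}.$$
Here $\mathbb E[\Delta]\le Cw/t$. The square of the $k$-th minimum is at most $w(1+X_k^2)$, so $\operatorname{Var}[\Delta]\le Cw/n$. Hence
$$n\,\mathbb E[\Delta^2]\le C(w^2/\tau^2+w).\tag{6}$$

Hoeffding's inequality, applied on a grid of $O(1/\xi)$ quantiles, shows that $\mathbb P[\Omega^c]$ is exponentially small in $n$, uniformly in $G$. The same is true conditionally on any one $X_k$, which affects the empirical distribution function by at most $1/n$. Moreover, $M^2\le\frac2n\sum_kX_k^2$ and $|\psi_{\hat H}(x)|\le|x|$, so that
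$$(T_n^{\tau,K})^2\le C\Big(K^2+\frac1n\sum_kX_k^2\Big).$$
Therefore $\mathbb E[(T_n^{\tau,K})^2;\Omega^c]=o(1/n)$, uniformly in $G$. The theorem follows from (4) and (6) by choosing first $\tau$ and then $w$ small. ∎

For the lower bound, we first move to a convenient shape near $F$.

**Lemma 4.4.** *Let $F\in\mathcal F$ and $\eta,\gamma>0$. There are a smooth centered density $f$ and a smooth compactly supported function $\varphi$ with the following properties.*

1. *For some $C$, we have $C^{-1}\le(1+|x|)^4f(x)\le C$ and $|f'|+|f''|\le Cf$.*
2. *$\int\varphi f=\int x^2\varphi f=0$, $\int x\varphi f=1$, and $\int\varphi^2f\le1+\gamma$.*
3. *Every centered density $g$ for which $\int(1+x^2)|g-f|$ is small enough is a limit in total variation of members of $B(F,\eta)$.*

*Proof.* Take a weakly open set $\mathcal U\ni F$ with $\mathcal U\cap\mathcal F\subset B(F,\eta)$. Convolve a suitable compactly supported centered approximation of $F$ with a narrow dilate of the density proportional to $(1+x^2)^{-2}$. This gives $f\in\mathcal U$ with property 1 and with variance $v_f\in(1/(1+\gamma),1)$.

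Since $x^2\notin L^2(f)$, the functional $\varphi\mapsto\int x^2\varphi f$ on $C_c^\infty$ is unbounded in the norm of $L^2(f)$. Its kernel is therefore dense in $L^2(f)$. A dense subspace meets every closed affine subspace of finite codimension densely. The affine subspace $\{\int\varphi f=0,\ \int x\varphi f=1\}$ contains $x/v_f$, whose squared norm is $1/v_f<1+\gamma$. This gives property 2.

A density $g$ as in property 3 lies in $\mathcal U$ and has variance below $1$. Mix it with an arbitrarily small symmetric two-point mass, placed so that the variance becomes $1$. ∎

Clipping an estimator to $[-1,1]$ does not increase its error when $|\mu|\le1$, and the risk of a bounded estimator is continuous in total variation. To bound $R_n(\eta)$ from below, we may therefore use bounded estimators, means in $[-1,1]$, and the shapes $g$ of property 3.

We use paths of the following form. Let $b$ be a centered density, let $\int h=0$ and $\int xh=\lambda$, and put $b_\theta=b+\theta h$. Take mean $\lambda\theta$ and shape $b_\theta(\cdot+\lambda\theta)$. With $\chi_k=1-1/\sigma_k$ and $\zeta_k=\lambda\chi_k\theta$, the density of $X_k$ and its derivative in $\theta$ are
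$$\begin{aligned}g_k&=(1-p_k)b_\theta+p_kD_{\sigma_k}\big[b_\theta(\cdot+\zeta_k)\big],\\ \dot g_k&=(1-p_k)h+p_kD_{\sigma_k}z_k,\qquad z_k=(h+\lambda\chi_kb_\theta')(\cdot+\zeta_k).\end{aligned}\tag{7}$$

**Theorem 4.5.** *Suppose that (A) and (B) hold. For all $F\in\mathcal F$ and $\eta,\beta>0$, there is $\epsilon>0$ such that, for all large $n$,*
$$R_n(\eta)\ge1-\Lambda_n(\epsilon)-\beta.$$

*Proof.* Fix $\rho\in(0,1)$ above the upper limit in (B). Fix a small $\gamma>0$ and take $f,\varphi$ from Lemma 4.4. We will choose a large integer $\ell$, then a small $\epsilon$, and finally let $n$ be large. Constants $C$ depend only on $f,\varphi,\gamma,v,\rho$, and constants $C_\ell$ also on $\ell$. Put
$$t=\epsilon\sqrt n,\qquad\delta=\frac{\pi}{\sqrt{\gamma n}},\qquad J=\{j\le n:p_j>0,\ \sigma_j\le t\},$$
$$N=\sum_{k=1}^n(1-p_k),\qquad V=N+\sum_{j\in J}p_j\sigma_j^2=s_n^2\big(1-\Lambda_n(\epsilon)\big).$$
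For large $n$ we have $t\ge1$, $n/2\le N\le V\le vn$, and $\bar\rho:=N^{-1}\sum_Jp_j\sigma_j\le\rho$.

*Step 1: the direction $h$.* Define
$$Ag=\frac1N\sum_{j\in J}p_jD_{\sigma_j}g,\qquad\tilde Ag=\frac1N\sum_{j\in J}\frac{p_j}{\sigma_j}D_{\sigma_j}g.$$
The operator $A$ has norm at most $\rho$ on $L^1$. It multiplies first moments by $\bar\rho$ and second moments by at most $2v$. The operator $\tilde A$ multiplies second moments by $\bar\rho$. With $c=(N+\sum_Jp_j)/V\le\min(1,n/V)$, put
$$u=c\varphi f+\frac1N\sum_{j\in J}p_jD_{\sigma_j}\big[c\sigma_j\varphi f-\chi_jf'\big],\qquad h=\sum_{i=0}^{\ell-1}(-A)^iu,\qquad r=(-A)^\ell u.$$
Then $\int u=0$ and $\int xu=1+\bar\rho$. Hence $\int h=0$ and $\lambda=\int xh=1-(-\bar\rho)^\ell$. Also $\int|u|\le C$, whence $\int|h|\le C$. The identity $h=u-Ah-r$ reads
$$h=c\varphi f-r+\frac1N\sum_{j\in J}y_j,\qquad y_j=p_jD_{\sigma_j}\big[c\sigma_j\varphi f-\chi_jf'-h\big].\tag{8}$$
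We set $y_j=0$ for $j\notin J$.

*Step 2: the base point $b$.* We add to $f$ a faint copy of the outliers, large enough to carry $h$. Put
$$\nu=f+Af,\qquad\kappa=\Big(\frac{\rho}{2v}\Big)^\ell,\qquad E=\kappa\sum_{i=0}^{\ell-1}A^i\nu+\tilde A^\ell\nu.$$
Then $E=\int D_\sigma f\,\Pi(d\sigma)$ for a measure $\Pi$ on $[1,\infty)$ with $\int\sigma^2\,d\Pi\le C\rho^\ell$. Let $|\Pi|$ be its mass and put $b=(1-|\Pi|)f+E$. For large $\ell$, this is a centered density, and
$$|b'|+|b''|\le Cb,\qquad\|b'-f'\|_b^2\le C\rho^\ell,\qquad\|b\|_f\le C.\tag{9}$$
The second bound follows from $|b'-f'|\le C(|\Pi|f+E)$. For the third, $D_\sigma f\le C\sigma^3f$ gives $\|D_\sigma f\|_f\le C\sigma^{3/2}$ for $\sigma\ge1$, and we apply the triangle inequality.

By (2), we have $\|u\|_\nu^2\le CV/N\le C$ and, for all $y$ and $g$, $\|Ay\|_{\tilde Ag}^2\le\rho\|y\|_g^2$. Furthermore, $|u|+|u'|\le Ct\nu$. Consequently,
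$$\|r\|_b^2\le C\rho^\ell,\qquad|h|+|h'|\le\frac{Ct}{\kappa}\,b,\qquad\|h\|_b^2\le\frac{Ct}{\kappa}\int|h|\le C_\ell\,t.\tag{10}$$

Since $\delta t=\pi\epsilon/\sqrt\gamma$, we have $\delta(|h|+|h'|)\le\rho^\ell b$ for small $\epsilon$. Together with (9), this gives, for large $n$, $|\theta|\le\delta$, and $|\zeta|\le2\delta$,
$$|b_\theta(\cdot+\zeta)-b|+|b_\theta'(\cdot+\zeta)-b'|+|h(\cdot+\zeta)-h|\le C\rho^\ell b.\tag{11}$$
For large $\ell$, the shapes $b_\theta(\cdot+\lambda\theta)$ are thus positive centered densities covered by property 3 of Lemma 4.4. Moreover,
$$g_k\ge(1-C\rho^\ell)\big[(1-p_k)b+p_kD_{\sigma_k}b\big],\qquad b\ge(1-C\rho^\ell)f.\tag{12}$$
These bounds also justify differentiating $\mathbb E_\theta[T]$ under the integral sign for bounded $T$.

By (7) and (8), Lemma 3.2 applies with
$$w_k=\frac{1-p_k}N,\qquad d_k=(1-p_k)(c\varphi f-r)+p_kD_{\sigma_k}z_k.$$
We estimate both sums in (3), uniformly in $|\theta|\le\delta$.

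*Step 3: the first sum.* Write
$$d_k+y_k=a_k-(1-p_k)r+p_kD_{\sigma_k}e_k,$$
where
$$a_k=c(1-p_k)\varphi f+\mathbf 1_J(k)\,cp_k\sigma_kD_{\sigma_k}(\varphi f),\qquad e_k=z_k-\mathbf 1_J(k)(h+\chi_kf').$$
By (2) and (12),
$$\sum_k\|a_k\|_{g_k}^2\le(1+C\rho^\ell)(1+\gamma)c^2V\le(1+C\rho^\ell)(1+\gamma)\frac{n^2}V.\tag{13}$$

For $k\in J$, (11) and $|\lambda-1|\le\rho^\ell$ give $|e_k|\le C\rho^\ell b+|b'-f'|$, so $\|e_k\|_b^2\le C\rho^\ell$ by (9). For $k\notin J$, (9)–(11) give $\|e_k\|_b^2\le C_\ell t$, while $\sum_{k\notin J}p_k\le vn/t^2$. Using (2), (10), and (12), we find
$$\sum_k\|d_k+y_k-a_k\|_{g_k}^2\le C\sum_k\big(\|r\|_b^2+p_k\|e_k\|_b^2\big)\le C\rho^\ell n+C_\ell\,n/t.\tag{14}$$

*Step 4: the second sum.* For $i\ge0$, let $J_i=\{j\in J:2^i\le\sigma_j<2^{i+1}\}$ and $P_i=\sum_{j\in J_i}p_j\le N$. Dilates of $f$ whose scales differ by a factor of at most $2$ are comparable. So, for $j\in J_i$,
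$$b\ge\kappa Af\ge\frac{\kappa P_i}{CN}\,D_{\sigma_j}f.$$
By (11) and the last bound in (9),
$$\|g_j\|_b^2\le C\big(1+\|D_{\sigma_j}b\|_b^2\big)\le C\Big(1+\frac N{\kappa P_i}\|b\|_f^2\Big)\le\frac{C_\ell N}{P_i}.$$
As $g_k\ge\frac12(1-p_k)b$, it follows that
$$\sum_kw_k^2\|g_j\|_{g_k}^2\le\frac2N\|g_j\|_b^2\le\frac{C_\ell}{P_i}.$$
On the other hand, (8), (10), and (12) give $\|y_j\|_{g_j}^2\le C_\ell\,p_j(4^i+t)$. Summation over $j\in J_i$ cancels the factor $1/P_i$, and we obtain
$$\sum_{j\ne k}w_k^2\|y_j\|_{g_j}^2\|g_j\|_{g_k}^2\le C_\ell\sum_{1\le 2^i\le t}(4^i+t)\le C_\ell\,t^2=C_\ell\,\epsilon^2n.\tag{15}$$

*Step 5: conclusion.* Recall that $n^2/V\ge n/v$. Taking $\ell$ large, then $\epsilon$ small, and then $n$ large, we get $\lambda^2\ge1-\gamma$ and, from (3) and (13)–(15),
$$\mathbb E_\theta[\Xi_\theta^2]\le(1+2\gamma)\,n^2/V.$$
Lemma 3.1 now yields
$$R_n(\eta)\ge\frac{n^2}{s_n^2}\cdot\frac{1-\gamma}{(1+2\gamma)n^2/V+\gamma n}\ge\frac{1-\gamma}{1+2\gamma+\gamma v}\,\big(1-\Lambda_n(\epsilon)\big).$$
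As $\gamma$ was arbitrary, the theorem follows. ∎

The two bounds combine into the main result.

**Theorem 4.6.** *Suppose that (A) and (B) hold. Then, for every $F\in\mathcal F$,*
$$\mathrm{Eff}(F)=1-\mathrm{Lin}.$$
*The inequality $\mathrm{Eff}(F)\le1-\mathrm{Lin}$ requires only (A).*

*Proof.* Theorem 4.5 and Lemma 4.1 give $\liminf_nR_n(\eta)\ge1-\mathrm{Lin}$ for every $\eta>0$.

Conversely, fix $\epsilon>0$. Choose a subsequence along which $\Lambda_n(\epsilon)$ tends to its upper limit and $\alpha_n$ converges weakly. Since $R_n(\eta)$ is nondecreasing in $\eta$, Theorem 4.3 gives $\mathrm{Eff}(F)\le1-\limsup_n\Lambda_n(\epsilon)$. Now use Lemma 4.1. ∎

**Remark 4.7.** If $\alpha_n$ converges weakly and $\Lambda_n(\epsilon)$ converges for each $\epsilon$, no subsequence is needed. The theorem then also holds with an upper limit in (1).

Under Feller's condition $\max_{k\le n}\operatorname{Var}[X_k]/s_n^2\to0$, asymptotic normality is equivalent to $\mathrm{Lin}=0$ (Feller 1971). We thus obtain a statistical counterpart of the Lindeberg–Feller theorem.

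**Corollary 4.8.** *Under (A), (B), and Feller's condition, $\mathrm{Eff}(F)=1$ if and only if $\frac n{s_n}(\overline X_n-\mu)$ converges weakly to $N(0,1)$.*

## 5. Examples

We first treat the family studied by Berckmoes and Molenberghs (2015), in the range where (A) holds.

**Theorem 5.1.** *Let $p_k=pk^{-a}$ and $\sigma_k^2=s^2k^b$, with $0<p<1<s$ and $a\ge b>0$. The following assertions hold for every $F\in\mathcal F$.*

1. *If $a>b$, or if $a=b<1$, then $\mathrm{Eff}(F)=1$.*
2. *If $a=b\ge1$, then $\mathrm{Eff}(F)=1/(1+ps^2)$.*

*Proof.* Conditions (A) and (B) hold because $p_k\sigma_k^2$ is bounded and $p_k\to0$. If $a>b$, then $p_k\sigma_k^2\to0$. If $b<1$, then $\max_{k\le n}\sigma_k=o(\sqrt n)$. In both cases $\Lambda_n(\epsilon)\to0$.

Let $a=b\ge1$. Then $p_k\sigma_k^2=ps^2$, $s_n^2/n\to1+ps^2$, and $\sigma_k>\epsilon\sqrt n$ whenever $k>\epsilon^2n$. This recovers the value $\mathrm{Lin}=ps^2/(1+ps^2)$ found by Berckmoes and Molenberghs. Apply Theorem 4.6. ∎

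Along the whole diagonal $a=b$, the sample mean has mean squared error asymptotic to $(1+ps^2)/n$. For $a<1$ this cannot be improved. For $a\ge1$, the uncontaminated value $1/n$ can be approached.

Our second example is the model of Tukey (1960), with an unknown shape. It shows that the strict inequality in (B) cannot be replaced by a weak one.

**Theorem 5.2.** *Let $p_k=p\in(0,1)$ and $\sigma_k=\sigma>1$ for all $k$, so that $\mathrm{Lin}=0$.*

1. *If $p\sigma\ne1-p$, then $\mathrm{Eff}(F)=1$ for every $F\in\mathcal F$.*
2. *If $p\sigma=1-p$, then $\mathrm{Eff}(\Phi)<1$ at the standard normal law $\Phi$.*

*Proof.* Write $q=1-p$ and $v=q+p\sigma^2$. The case $p\sigma<q$ is covered by Theorem 4.6.

Suppose that $p\sigma>q$. We now expand toward small scales. Take $f,\varphi$ from Lemma 4.4 and put $U(x)=\int_x^\infty\varphi f$. This function is smooth and compactly supported, with $\int U=1$ and $\int xU=0$. Let $\mathcal E$ be the linear span of all dilates of $f$ and $U$. Every $g\in\mathcal E$ satisfies $\int xg=0$ and $|g|+|g'|+|g''|\le C_gf$. Define
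$$\mathcal Tg=qg+p\sigma D_\sigma g,\qquad Qg=\frac q{p\sigma}D_{1/\sigma}g.$$
Since $\mathcal TQg=q(g+Qg)$, we have $g\equiv-Qg$ modulo $\mathcal T\mathcal E$. Put
$$U_1=\frac{qU+p\sigma^2D_\sigma U}v,\qquad U_2=-\frac{D_{1/\sigma}U_1}{p(\sigma-1)},$$
and choose $C$ with $|U_2|\le Cf$. For even $\ell$, let
$$b=\kappa\big(f+Q^{\ell+1}f\big)+Q^\ell(U_2+Cf)+CQ^{\ell+1}f,$$
with $\kappa$ such that $\int b=1$. Because $q<p\sigma$, we have $\kappa\to1$ and $\int(1+x^2)|b-f|\to0$ as $\ell\to\infty$. For large $\ell$, the function $b$ is a centered density with $b\ge\kappa f$.

By construction, $b\equiv U_2$ modulo $\mathcal T\mathcal E$. As dilations commute with $\mathcal T$, there is $H\in\mathcal E$ with
$$\mathcal TH+p(\sigma-1)D_\sigma b=-U_1.\tag{16}$$
Integrating (16) gives $\int H=-1$, so $h=H'$ satisfies $\int h=0$ and $\int xh=1$. Differentiating (16) shows that, at $\theta=0$, the derivative in (7) is
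$$\dot g_k=qh+pD_\sigma\big[h+(1-1/\sigma)b'\big]=\frac{q\varphi f+p\sigma D_\sigma(\varphi f)}v.$$

By (2), the Fisher information of one observation at $\theta=0$ is at most $(1+\gamma)/(\kappa v)$. Since $b,H\in\mathcal E$ and $b\ge\kappa f$, the function $b_\theta$ is positive for small $\theta$, and the information is continuous at $0$ by dominated convergence. Lemma 3.1, with the ordinary score and $\delta=\pi/\sqrt{\gamma n}$, gives
$$\liminf_{n\to\infty}R_n(\eta)\ge\big((1+\gamma)/\kappa+\gamma v\big)^{-1}.$$
Letting $\ell\to\infty$ and then $\gamma\downarrow0$ proves assertion 1.

Finally, suppose that $p\sigma=q$. Put $\omega=\pi/\log\sigma$ and, for $z\in\mathbb C$,
$$\psi(x)=\operatorname{Re}\big(zx|x|^{i\omega}\big),\qquad\psi(0)=0.$$
This function is Lipschitz, and $\psi'$ is continuous away from $0$. It satisfies $q\psi(x)+p\psi(\sigma x)=0$, so $\mathbb E[\psi(X_k-\mu)]=0$ for every shape. Consider the equivariant estimator
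$$T=\overline X_n+\frac1n\sum_k\psi(X_k-\overline X_n).$$
Take $\mu=0$ and write
$$T=\overline X_n+\frac1n\sum_k\psi(X_k)-\hat d_n\overline X_n,\qquad\hat d_n=\frac1n\sum_k\int_0^1\psi'(X_k-u\overline X_n)\,du.$$

Let $n\to\infty$ and $G\to\Phi$ in $\mathcal F$ along arbitrary sequences, and let $X$ be an observation with shape $\Phi$. Then $\hat d_n$ is bounded and converges in probability to $d=\mathbb E[\psi'(X)]$. The squares of the observations are uniformly integrable, so $\sqrt n\,\overline X_n$ converges to $N(0,v)$ in law and in second moment. Hence $n\overline X_n^2$ is uniformly integrable, and
$$n\,\mathbb E[T^2]\to\operatorname{Var}[X+\psi(X)-dX]=v+2\operatorname{Re}(z\Theta)+O(|z|^2),$$
where $\Theta=\mathbb E|X|^{2+i\omega}-v(1+i\omega)\mathbb E|X|^{i\omega}$.

For $\xi\sim\Phi$ we have
$$\mathbb E|\xi|^{2+i\omega}=(1+i\omega)\,\mathbb E|\xi|^{i\omega},\qquad\mathbb E|\xi|^{i\omega}=\frac{2^{i\omega/2}}{\sqrt\pi}\,\Gamma\Big(\frac{1+i\omega}2\Big)\ne0.$$
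Since $\sigma^{i\omega}=-1$,
$$\Theta=\big[(q-p\sigma^2)-v(q-p)\big](1+i\omega)\,\mathbb E|\xi|^{i\omega}.$$
The bracket is negative because $p<q<p\sigma^2$, so $\Theta\neq0$. A suitable small $z$ therefore makes the limiting variance smaller than $v$. As the sequences were arbitrary, $\lim_{\eta\downarrow0}\limsup_nR_n(T,\eta)<1$. ∎

For Tukey's scale factor $\sigma=3$, the sample mean is thus efficient at the normal shape for every $p\in(0,1)$ except $p=1/4$. This does not conflict with the classical comparisons, which use the knowledge that the shape is exactly symmetric.

## 6. Open questions

**Question 1.** Condition (B) is sufficient but not necessary for Theorem 4.6. For constant parameters, the formula fails exactly when $u\mapsto\mathbb E[S_1^{1+iu}]$ has a real zero. Can its validity under (A) be characterized by the zeros of the Mellin transforms of the limit points of $(\alpha_n)$?

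**Question 2.** Our results do not cover unbounded $s_n^2/n$, such as the case $a<b$ in the family of Theorem 5.1. Which index gives the exact efficiency there?
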